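# Tucker factors at proportional rank with a Gaussian core: an optimal low-degree algorithm and a criterion for minimax optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a noisy Tucker tensor of order $N\ge3$ with a Gaussian core, Gaussian noise, and rank proportional to the dimension $d$. The signal strength and the common spectrum of the factors are known. We give a polynomial-time estimator of the factors and compute its limiting error. Outside a countable set of signal strengths, no polynomial of degree at most $c\log d/\log\log d$ does better. We then give a necessary and sufficient condition for this error to equal the limiting minimax risk at all these strengths. For orthonormal factors and $N=3$, the condition holds when the rank fraction is at least $1/2$, so there is no statistical–computational gap. It fails when the fraction is at most $1/36$.

## 1 Problem and algorithm

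We want to estimate the factors of a Tucker tensor from the observation

$$\mathcal D=\mathcal C\times_1M^{(1)}\cdots\times_NM^{(N)}+\mathcal E,\qquad M^{(i)}\in\mathbb R^{d\times r}.$$

Here $N\ge3$ and $\lambda>0$ are fixed and $d\to\infty$. The entries of $\mathcal E$ are $N(0,1)$, those of $\mathcal C$ are $N(0,\epsilon)$ with $\epsilon=\lambda d^{1-N/2}$, and all are independent.

The targets are $S_i=M^{(i)}M^{(i)T}$. We assume that they share a spectral distribution $\nu_d$ on a fixed interval $[0,B]$, and that $\nu_d\to\nu$ weakly. Both $\lambda$ and the spectrum are known. Put $\mu=\int x\,d\nu$, assumed positive, and $\kappa=\int x^2d\nu$. Note that

$$\mathbf v=\operatorname{vec}\mathcal D\sim N(0,\Sigma),\qquad \Sigma=I+\epsilon S,\qquad S=S_1\otimes\cdots\otimes S_N .$$

For $d\times d$ matrices we write $\langle P,P'\rangle=d^{-1}\operatorname{tr}P^TP'$ and $\|P\|^2=\langle P,P\rangle$.

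The main example has orthonormal factors and $r/d\to\alpha\in(0,1)$. Then $S_i$ projects onto the $i$-th factor space, and the unfolded core has singular values of order $d^{N/4}$. At this scale the core cannot be estimated, but the factors can.

### 1.1 The limiting error

Let $s$ have law $\nu$, and let $z$ be a standard semicircular variable free from $s$, with trace $\tau$. Let $\Phi_L(t)$ be the squared $L^2(\tau)$ norm of the projection of $s$ onto polynomials of degree at most $L$ in $\sqrt t\,s+z$. Put $\Phi=\lim_L\Phi_L$. If $\rho_t$ is the density of $\sqrt t\,s+z$, the formula for free Fisher information [16] gives

$$\Phi(t)=\kappa-\frac1t\Big(1-\frac{4\pi^2}{3}\int\rho_t^3\Big).$$

The densities $\rho_t$ are bounded and Hölder continuous with universal constants [17], so $\Phi$ is continuous in $(t,\nu)$ for $t>0$. It is nondecreasing, since adding free noise cannot improve prediction. Also $\Phi\ge\mu^2$ and $0\le\kappa-\Phi(t)\le1/t$.

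The sequence

$$m_0=\mu^2,\qquad m_{h+1}=\Phi(\lambda^2m_h^{N-1})\tag{1}$$

increases to the smallest fixed point $m_*(\lambda)$. Equivalently, $m_*=\Phi(t_*)$, where

$$g(t)=t/\Phi(t)^{N-1},\qquad t_*=\min\{t:g(t)\ge\lambda^2\}.\tag{2}$$

Call $\lambda$ *regular* if $m_*$ is continuous there. Since $m_*$ is monotone, all but countably many $\lambda$ are regular.

### 1.2 Algorithm construction

For matrices $Q_j$, $j\ne i$, define the weighted Gram matrix

$$\operatorname{Gr}_i(Q)=d^{-N/2}\Big(\mathcal D_{(i)}\big(\textstyle\bigotimes_{j\ne i}Q_j\big)\mathcal D_{(i)}^T-\prod_{j\ne i}\operatorname{tr}Q_j\cdot I\Big).$$

The higher-order SVD (HOSVD) diagonalizes this matrix with $Q_j=I$. We instead shrink its eigenvalues and use the result as a weight in the other modes.

**Algorithm 1** (degree $L\ge1$, $H$ sweeps).

**Step A: Shrinkage functions.** Set $\tilde m_0=\mu^2$. For $h=1,\dots,H$:

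1. Set $t_h=\lambda^2\tilde m_{h-1}^{N-1}$ and $\tilde m_h=\Phi_L(t_h)$.
2. Let $f_h$ minimize $\tau[(s-f(t_hs+\sqrt{t_h}z))^2]$ over polynomials $f$ of degree at most $L$.

**Step B: Sweeps.** Set $Q_i^{-1}=0$ and $Q_i^0=\mu I$. For $h=0,\dots,H-1$ and each $i$, compute

$$W_i^{h+1}=\lambda\operatorname{Gr}_i(Q^h)-\lambda^2(\kappa-\tilde m_h)\Big(\sum_{j\ne i}\prod_{c\ne i,j}\langle Q_c^h,Q_c^{h-1}\rangle\Big)Q_i^{h-1},\qquad Q_i^{h+1}=f_{h+1}(W_i^{h+1}).$$

**Return** $Q_1^H,\dots,Q_N^H$.

For fixed $L$, a sweep costs $O(d^{N+1})$, as does one HOSVD.

Theorem 1 shows that the error approaches $\kappa-m_*$. Theorem 2 shows that this is optimal among polynomials of degree up to $c\log d/\log\log d$, for regular $\lambda$. Theorem 3 shows that it is optimal among all estimators, at all regular $\lambda$, exactly when $g$ is nondecreasing.

### 1.3 Earlier work

Lee's note [1] asks how much signal is needed to estimate Tucker factors as the rank varies. For $N=3$ its condition is $s_{\min}\gg d^2/\sqrt r$, which is of order $d^{3/2}$ at proportional rank. Zhang and Xia [2] identify the computational scale $d^{3/4}$ for small ranks. Exact asymptotics are known at fixed rank, for HOSVD [3] and for Bayes estimation [4, 5]. Recursion (1) is a matrix analogue of the recursion in [4] for a rank-one spike with nonzero mean.

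The low-degree framework for estimation is due to Schramm and Wein [6]. Fu and Sohn [7] use it to rule out weak recovery of rank-one tensors. The closest model for Theorem 2 is Montanari and Wein [8], who find the exact constant-degree error for rank-one matrices. We know of no earlier determination of the optimal low-degree error for a tensor of proportional rank.

Several ideas are borrowed. Optimal eigenvalue shrinkage for matrices comes from [9, 10, 11], and it was placed inside message passing in [12]. Invariant networks as a basis for low-degree polynomials come from [13], and the dominance of melonic graphs from [14]. The area argument in Section 4 follows [15].

## 2 Accuracy proof for Algorithm 1

**Theorem 1.** *Fix $L$ and $H$, and take any factors as in Section 1. For every noncommutative polynomial $P$,*

$$\langle P(S_i,W_i^H),I\rangle\to\tau\big[P(s,\,t_Hs+\sqrt{t_H}z)\big]$$

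*in every $L^p$ with $p<\infty$. In particular $\|Q_i^H-S_i\|^2\to\kappa-\tilde m_H$. Moreover $\lim_{H\to\infty}\lim_{L\to\infty}\tilde m_H=m_*$.*

The proof expands the iterates in graphs.

**Definition 1.** A *network* of color $i$ has $2p$ vertices, two terminals L and R, and edges colored by $[N]$. The edges of color $i$ form a perfect matching of the vertices and terminals. Those of each other color form a perfect matching of the vertices. Each edge $e$ has a polynomial label $h_e$.

Its *value* is the $d\times d$ matrix obtained by placing $\mathcal D$ at each vertex and $h_e(S_c)$ on each edge $e$ of color $c$, contracting, and multiplying by $d^{-Np/2}$. We write $[\Gamma]$ for this value with the product of entries of $\mathcal D$ replaced by its Wick product for the covariance $\Sigma$.

By parity, L and R lie in the same component. Between two connected networks there is at most one color-preserving isomorphism fixing the terminals. Put $\langle\Gamma,\Gamma'\rangle=\prod_e\nu(h_eh'_e)$ if there is one, and $0$ otherwise. Linear combinations of connected networks, taken multilinear in the labels, then complete to a Hilbert space $\mathcal H_i$. Let $\mathbf 1$ be the single edge L–R with label $1$.

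**Definition 2.** A *melonic* network of color $i$ is a chain of zero or more blocks, linked from L to R by edges of color $i$. A *block* consists of two end vertices joined, for each $j\ne i$, by a melonic network of color $j$, called a *branch*.

Since $N\ge3$, a block has no bridge, so this decomposition is unique. We use two operators on the melonic part of $\mathcal H_i$:

- $s$ multiplies the label of the edge at L by $x$.
- $A(k)$, for $k=\bigotimes_{j\ne i}\Gamma_j$, prefixes a block with branches $\Gamma_j$ and gives the new edge at L the label $1$. We extend it linearly in $k$.

The adjoint $A(k)^*$ kills chains with no block. Otherwise it deletes the first edge and block and multiplies by $\nu(h)\langle k,k_1\rangle$, where $h$ and $k_1$ are their label and branches.

For a unit vector $k$, the chains all of whose blocks carry $k$ form the usual free product space $\bigoplus_{l\ge0}L^2(\nu)^{\otimes(l+1)}$ [18]. Hence, in the state $\mathbf 1$,

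$$(s,\ A(k)+A(k)^*)\ \text{ has the law of }(s,z).\tag{3}$$

Let $\mathcal R$ consist of the sums $\sum_ac_a(d)[\Gamma_a]$ with bounded deterministic coefficients, over a fixed finite list of networks of one color, connected or not. Write $P\equiv P'$ if $P-P'$ is such a sum with coefficients tending to zero. By Lemma 1 below, this implies $\mathbb E\|P-P'\|^2\to0$.

Lemma 2 below gives the following rules for melonic networks and $P\in\mathcal R$. Here $k^T$ is $k$ with every branch reversed.

$$\langle[\Gamma],I\rangle P\equiv\langle\Gamma,\mathbf 1\rangle P,\tag{4}$$

$$[A(k)\mathbf 1]\,[\Gamma]\equiv[(A(k)+A(k^T)^*)\Gamma],\tag{5}$$

$$\operatorname{Gr}_i\big(([\Gamma_j])_j\big)\equiv\big[A(\textstyle\bigotimes_j\Gamma_j)\mathbf 1\big]+\lambda\prod_{j\ne i}\langle\Gamma_j,s\mathbf 1\rangle S_i+\sum_{j\ne i}O_j.\tag{6}$$

The term $O_j$ is zero unless $\Gamma_j$ has exactly one block. If that block has branches $(E_c)_{c\ne j}$ and the two terminal edges have labels $h,h'$, then

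$$O_j=\nu(h)\nu(h')\prod_{c\ne i,j}\langle\Gamma_c,E_c\rangle\,[E_i].$$

*Proof of Theorem 1.* Define $q_i^0=\mu\mathbf 1$ and

$$k_i^h=\textstyle\bigotimes_{j\ne i}q_j^h,\qquad Y_i^{h+1}=t_{h+1}s+\lambda\big(A(k_i^h)+A(k_i^h)^*\big),\qquad q_i^{h+1}=f_{h+1}(Y_i^{h+1})\mathbf 1 .$$

By (3) and induction, $(s,Y_i^h)$ has the law of $(s,t_hs+\sqrt{t_h}z)$, and $\|q_i^h\|^2=\langle q_i^h,s\mathbf 1\rangle=\tilde m_h$.

We show by induction that $Q_i^h\equiv[q_i^h]$. Suppose this holds up to $h$, and apply (6). For $h=0$ there are no terms $O_j$.

For $h\ge1$, take the one-block part of $q_j^h$ and integrate its two terminal labels. The result is $b\,k_j^{h-1}$ for a scalar $b$, which satisfies

$$\lambda b\,\tilde m_{h-1}^{N-1}=\langle q_j^h,\lambda A(k_j^{h-1})\mathbf 1\rangle=\langle q_j^h,(Y_j^h-t_hs)\mathbf 1\rangle=t_h(\kappa-\tilde m_h).$$

The last step uses that the residual $s\mathbf 1-q_j^h$ is orthogonal to $Y_j^h\mathbf 1$. Thus $b=\lambda(\kappa-\tilde m_h)$ and

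$$O_j=b\prod_{c\ne i,j}\langle q_c^h,q_c^{h-1}\rangle\,[q_i^{h-1}].$$

By (4) and (5), the empirical inner products in Step B may be replaced by these limits. So the correction in Step B cancels $\lambda\sum_jO_j$, leaving

$$W_i^{h+1}\equiv t_{h+1}S_i+\lambda[A(k_i^h)\mathbf 1].$$

The matrices $Q_j^h$ are symmetric, so by Lemma 1, $(k_i^h)^T=k_i^h$ as Hilbert space vectors. Rule (5) now gives $P(S_i,W_i^{h+1})\equiv[P(s,Y_i^{h+1})\mathbf 1]$ for every $P$. This completes the induction. Repeated use of (4) gives convergence in $L^p$.

Finally, $\Phi_L\uparrow\Phi$ locally uniformly on $(0,\infty)$ by Dini's theorem. Hence $\tilde m_H\to m_H$ as $L\to\infty$. $\square$

It remains to prove the two lemmas. We use three standard facts about Wick products [19].

- A nonempty $\Sigma$-Wick product has mean zero.
- A product of $\Sigma$-Wick products is a sum over partial matchings with no pair inside one factor. Each pair contributes $\Sigma$, and the unmatched variables form one Wick product.
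- An $I$-Wick product expands into $\Sigma$-Wick products in the same way, over all partial matchings, with each pair contributing $\Sigma-I$.

In a network, matching a pair deletes its two vertices and splices their edges color by color. If the pair contributes $\epsilon S$, each spliced label gains a factor $x$. A closed loop with label $h$ becomes the scalar $d\,\nu_d(h)$.

Consider a matching with $n$ pairs that creates $\ell$ loops. Its coefficient has order $d^{\ell-Nn/2}$, times its powers of $\epsilon$. The length of a loop is the number of pairs on it. Each of the $Nn$ incidences (pair, color) either lies on one loop or is *open*. If $n_0$ incidences are open and $n_1$ loops have length one, then

$$\ell\le\tfrac12(Nn+n_1-n_0),\tag{7}$$

with equality exactly when no loop is longer than two. If a matched vertex is connected to a terminal, some edge leaves the matched set, so $n_0\ge1$. Along a loop of length two, the matching carries an edge to an edge of the same color.

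**Lemma 1.** *Let $\Gamma,\Gamma'$ have at most $D\ge2$ vertices and labels bounded by $1$ on $[0,B]$. Then $\mathbb E\|[\Gamma]\|^2\le D^{CD}$, where $C=C(N,B,\lambda)$. If both are connected, then, with $\nu_d$ in place of $\nu$ in the inner product,*

$$\mathbb E\big(\langle[\Gamma],[\Gamma']\rangle-\langle\Gamma,\Gamma'\rangle\big)^2\le D^{CD}d^{-1/2}.$$

*Proof.* For $a=1,2$, expand $\mathbb E\langle[\Gamma],[\Gamma']\rangle^a$ over at most $D^{CD}$ perfect matchings. Each term has order $d^{\ell-Nn/2-a}$. A loop of length one must use one of the $2a$ edges that join terminals of different factors. By (7), the exponent is at most zero.

For connected networks, equality forces all these edges to be loops of length one, and all other loops to have length two. The matching is then the isomorphism $\Gamma\to\Gamma'$ in each of the $a$ copies. It contributes $\langle\Gamma,\Gamma'\rangle^a$, up to terms with a factor $\epsilon=O(d^{-1/2})$.

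If L and R are adjacent in either network, no edge joins different factors and $n_1=0$. The factor $d^{-a}$ then survives, unless they are adjacent in both, in which case the loops without vertices cancel it. The claims hold in these cases too. $\square$

**Lemma 2.** *The operations $PP'$, $\langle P,I\rangle P'$ and $\operatorname{Gr}_i$, on arguments of the appropriate colors, preserve $\mathcal R$ and respect $\equiv$. Rules (4)–(6) hold.*

*Proof.* By multilinearity it is enough to bound the coefficients and identify those that do not tend to zero.

*Traces.* The scalar $\langle[\Gamma],I\rangle$ is a closed Wick-ordered graph with a bounded coefficient. That coefficient is $1/d$ unless L and R are adjacent. No edge joins this graph to the other factor, so $n_1=0$ in (7). This gives closure and (4).

*Products.* At most one edge joins the two factors, so $n_1\le1$. If $n_1=1$ then $n_0\ge1$. Hence $\ell\le Nn/2$.

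In (5), the empty matching gives $A(k)\Gamma$. Any other leading matching has $n_1=n_0=1$. Apart from the joining edge, exactly one edge then leaves the matched part of each factor. In the first factor this must be the edge at L, because a block has no bridge. So the whole block is matched, and is carried in reverse onto the first block of $\Gamma$. This gives $A(k^T)^*\Gamma$.

*Gram matrices.* Write $\mathbf v\mathbf v^T-I=(\mathbf v\mathbf v^T-\Sigma)+\epsilon S$. The second part gives $\lambda\prod_j\langle[\Gamma_j],S_j\rangle S_i$, which is handled by (4).

The first part is a Wick factor with two vertices $u,v$, adjacent to L and R. Each loop of length one contains $u$ or $v$, and each of these lies on at most one such loop. If either is matched, its incidence of color $i$ is open. Hence $n_1\le n_0$, which proves closure.

Now let the $\Gamma_j$ be melonic. The empty matching gives the first term of (6). Any other leading matching has $n_1=n_0\ge1$. So one of $u,v$, say $u$, is matched to its neighbor $w$ in some $\Gamma_j$, and the only open incidences are those of color $i$ at the pairs containing $u$ or $v$.

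Let $U$ be the set of matched vertices of $\Gamma_j$. The edges of a color $c\ne i,j$ pair up $U$, so $|U|$ is even. The edges of color $i$ pair up the vertices of $U$ other than the partners of $u$ and $v$. Therefore $v$ is also matched into $\Gamma_j$, to its last vertex $w'$.

For each $c\ne i,j$, the matching carries $\Gamma_c$ onto a piece of $\Gamma_j$ attached only by the edges of color $c$ at $w$ and $w'$. If $\Gamma_j$ had two or more blocks, its vertices other than $w,w'$ would form a connected set with $N-1\ge2$ edges to $w$, and no such piece could exist. So $\Gamma_j$ is one block, and $\Gamma_c$ is carried onto $E_c$.

The remaining vertices belong to $E_i$. They lie in a single factor and so stay unmatched. This matching contributes exactly $O_j$. $\square$

## 3 Lower bound for polynomial estimators

The *Haar prior* conjugates the $S_i$ by independent uniform orthogonal matrices. Risk under this prior is a lower bound for the worst-case risk over factors with spectrum $\nu_d$.

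**Theorem 2.** *There is $c=c(N,B,\lambda)>0$ with the following property. Suppose that $D$ is fixed, or that $\lambda$ is regular and $D\le c\log d/\log\log d$. Then, under the Haar prior,*

$$\liminf_{d\to\infty}\ \inf_{\deg F\le D}\mathbb E\|F(\mathcal D)-S_1\|^2\ge\kappa-m_*(\lambda).$$

The output of Algorithm 1 is a polynomial of bounded degree, so this bound is exact as $D\to\infty$.

*Proof.* We may assume $D\ge2$. Until the last step, all inner products of networks use $\nu_d$.

*Reduction to networks.* Averaging $F$ over $O(d)^N$ increases neither its degree nor its risk. So we may take $F$ equivariant and fix the $S_i$. By the first fundamental theorem for $O(d)$, applied in each mode, $F$ is a linear combination of values of networks with all labels $1$ and at most $D$ vertices.

Components without terminals are scalars. Hence, for every input, $F(\mathcal D)$ lies in the span of the values of the connected such networks $G$. There are at most $D^{CD}$ of them. Let $\widehat G$ be the value of $G$ Wick-ordered for the covariance $I$. By induction on the number of vertices, the $\widehat G$ have the same span. It is enough to bound the distance from $S_1$ to this random span.

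*Passage to $\mathcal H_1$.* Expand $\widehat G$ in $\Sigma$-Wick products. A matching with $n$ pairs has a coefficient of order $\lambda^nd^{\ell-(N-1)n}$. By Lemma 3 below, the exponent is at most zero. Let $\xi_G\in\mathcal H_1$ be the sum of the terms with exponent zero. Lemma 1 gives

$$\mathbb E\|\widehat G-[\xi_G]\|^2\le D^{CD}d^{-2}.$$

Take $c$ small. By Lemma 1 and Markov's inequality, with probability $1-o(1)$ all inner products among $S_1$ and the $\widehat G$ are within $d^{-1/8}$ of those among $s\mathbf 1$ and the $\xi_G$.

The matrix $(\langle\xi_G,G'\rangle)$ is unitriangular in the number of vertices. For each $G$, its entries with $G'$ having $2n$ fewer vertices have total size at most $(CD^2)^n$. Expanding the inverse as a finite geometric series therefore gives

$$\sum_G|c_G|\le D^{C'D}\|\zeta\|,\qquad \zeta=\sum_Gc_G\xi_G .$$

On the event above, simultaneously for all coefficients,

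$$\Big\|\sum_Gc_G\widehat G-S_1\Big\|^2\ge\|\zeta-s\mathbf 1\|^2-d^{-1/8}\Big(1+\sum_G|c_G|\Big)^2\ge(1-o(1))\|\zeta-s\mathbf 1\|^2-o(1).$$

*The limit.* By Lemma 4 below, $\|\zeta-s\mathbf 1\|^2\ge\kappa-m_D$, with both terms computed for $\nu_d$. For fixed $D$, continuity of $\Phi$ finishes the proof.

For growing $D$, take $\lambda'>\lambda$ and $t'=t_*(\lambda')$. For large $d$, the function $g$ computed for $\nu_d$ exceeds $\lambda^2$ at $t'$. Hence $\limsup_dm_D\le\Phi(t')=m_*(\lambda')$. Let $\lambda'\downarrow\lambda$ and use regularity. $\square$

Call two vertices a *dipole* if exactly $N-1$ edges join them.

**Lemma 3.** *A matching with $n$ pairs in a connected network has $\ell\le(N-1)n$. Equality holds exactly when its pairs can be removed one at a time, each being a dipole when it is removed.*

*Proof.* By connectedness, no pair is joined by $N$ edges. If some pair is a dipole, remove it. This creates $N-1$ loops and keeps the network connected, so induction applies. Otherwise, if $n\ge1$, then $n_1\le(N-2)n$ and $n_0\ge1$. So (7) gives $\ell<(N-1)n$. $\square$

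**Lemma 4.** *The projection of $s\mathbf 1$ onto the span of the $\xi_G$ with at most $D$ vertices has squared norm at most $m_D$.*

*Proof.* In a melonic network, multiple edges occur only between the two ends of a block. So its dipoles are the blocks, at any depth, whose branches are single edges. Removing or inserting a dipole therefore preserves the melonic class. By Lemma 3, $\xi_G$ is a combination of melonic networks if $G$ is melonic, and is orthogonal to all melonic networks otherwise. We may discard the latter $G$.

Let $V_i^h$ be the closed span of the $\xi_G$ for melonic $G$ of color $i$ and nesting depth at most $h$. We show that the projection of $s\mathbf 1$ onto $V_i^h$ has squared norm $m_h$. For $h=0$ the space is $\mathbb R\mathbf 1$ and the claim is clear.

In a leading matching, a block is either kept, or removed after all its branches have been removed. Hence $V_i^{h+1}$ is spanned by the words

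$$T(k_1)\cdots T(k_l)\mathbf 1,\qquad T(k)=A(k)+\lambda\big\langle k,\textstyle\bigotimes_{j\ne i}s\mathbf 1\big\rangle s,\qquad k_a\in\bigotimes_{j\ne i}V_j^h .$$

By induction, the projection of $\bigotimes_js\mathbf 1$ onto $\bigotimes_jV_j^h$ is $m_h^{(N-1)/2}k_0$ for a unit vector $k_0$. Extend $k_0$ to an orthonormal basis.

For every other basis vector $k$, we have $T(k)=A(k)$. A word containing such a letter is orthogonal to all chains whose blocks all carry $k_0$. It is therefore orthogonal to $s\mathbf 1$ and to all words in $T(k_0)$, and may be discarded.

What remains are the vectors $T^l\mathbf 1$, where $T=A+\sqrt t\,s$, $A=A(k_0)$ and $t=\lambda^2m_h^{N-1}$. Splitting at the first occurrence of $A$ gives

$$A^*T^l\mathbf 1=\sum_{a<l}t^{a/2}\nu(x^a)\,T^{l-1-a}\mathbf 1 .$$

So the vectors $T^l\mathbf 1$ and $(T+A^*)^l\mathbf 1$ span the same space. By (3), the projection has squared norm $\Phi(t)=m_{h+1}$. $\square$

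## 4 Comparison with the minimax risk

Let $\operatorname{Risk}_d(\lambda)$ be the minimax value of $\mathbb E\|\hat S-S_1\|^2$ over all estimators and all factors with spectrum $\nu_d$. It equals the Bayes risk for the Haar prior, because the posterior mean is equivariant and so has constant risk.

**Theorem 3.** *Let $g$ be as in (2).*

*(a) If $g$ is nondecreasing, then $\operatorname{Risk}_d(\lambda)\to\kappa-m_*(\lambda)$ at every regular $\lambda$. If $g$ is strictly increasing, every $\lambda$ is regular.*

*(b) Otherwise there is a nonempty open interval of $\lambda$ on which $\liminf_d\operatorname{Risk}_d(\lambda)<\kappa-m_*(\lambda)$.*

*Proof.* Work under the Haar prior and use $\gamma=\lambda^2$ as the parameter. Put

$$\mathcal M_d(\gamma)=d^{-N}\mathbb E\|S-\mathbb E[S\mid\mathcal D]\|_F^2,\qquad\mathcal M_*=\kappa^N-m_*^N,\qquad J(t)=\int_0^t(\kappa-\Phi).$$

The function $\mathcal M_d$ is nonincreasing, since rescaling the data and adding noise lowers $\gamma$. Theorem 1, applied to the estimator $\bigotimes_iQ_i^H$, gives $\limsup_d\mathcal M_d\le\mathcal M_*$.

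*The area between the two curves.* Fix a large $\bar\gamma$. Let $T$ and $m$ be the values of $t_*$ and $m_*$ there, so that $T=\bar\gamma m^{N-1}$ and $\kappa-m=O(1/\bar\gamma)$. Put $\bar g(t)=\max_{u\le t}g(u)$. Since $t_*(\gamma)\le t$ exactly when $\gamma\le\bar g(t)$, Fubini's theorem gives

$$\int_0^{\bar\gamma}\mathcal M_*=\bar\gamma(\kappa^N-m^N)+\int_0^T\bar g\,d(\Phi^N).$$

Integration by parts gives

$$\int_0^Tg\,d(\Phi^N)=N\int_0^Tt\,d\Phi=NJ(T)-NT(\kappa-m).$$

We also have

$$\bar\gamma\big[\kappa^N-m^N-Nm^{N-1}(\kappa-m)\big]=O(1/\bar\gamma),\qquad J(\bar\gamma\kappa^{N-1})-J(T)\le(N-1)\log\frac\kappa m=O(1/\bar\gamma).$$

Combining these with Lemma 6 below,

$$\limsup_d\Big|\int_0^{\bar\gamma}(\mathcal M_*-\mathcal M_d)-\int_0^T(\bar g-g)\,d(\Phi^N)\Big|=O(1/\bar\gamma).\tag{8}$$

*Part (a).* Here $\bar g=g$. The negative part of $\mathcal M_*-\mathcal M_d$ tends to zero boundedly, so (8) gives $\mathcal M_d\to\mathcal M_*$ locally in $L^1$. By monotonicity, convergence holds at every regular point.

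At such a point, Pythagoras' theorem shows that $d^{-N}\mathbb E\|\mathbb E[S\mid\mathcal D]-\bigotimes_iQ_i^H\|_F^2$ is asymptotically as small as we wish, for suitable $H$ and $L$. Take the normalized partial trace over modes $2,\dots,N$, which is a contraction. Both $\langle S_j,I\rangle$ and $\langle Q_j^H,I\rangle$ tend to $\mu>0$. So $Q_1^H$ approximates $\mathbb E[S_1\mid\mathcal D]$, and Theorem 1 gives the limit. If $g$ is strictly increasing, then $t_*=g^{-1}(\lambda^2)$ is continuous.

*Part (b).* We can choose $t_0<t_1$ with $g<g(t_0)$ on $(t_0,t_1]$. Then $\bar g>g$ there and $\Phi(t_1)>\Phi(t_0)$. So the second integral in (8) is bounded below by a positive constant for large $\bar\gamma$. By Fatou's lemma there are a regular $\gamma$ and a subsequence along which $\mathcal M_d(\gamma)\le\mathcal M_*(\gamma)-c_1$, with $c_1>0$.

Let $(S_i')$ be a posterior sample, and put $R_i=\langle S_i,S_i'\rangle$. Then $\mathbb E\prod_iR_i\ge m_*^N+c_1-o(1)$. By boundedness and symmetry between the modes, $\mathbb E(R_1-m_*)^2\ge c_2>0$.

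Write $Q=Q_1^H$ and $\tilde m=\tilde m_H$. The pair $(S',\mathcal D)$ has the law of $(S,\mathcal D)$, so Theorem 1 gives $\langle S_1-Q,S_1'-Q\rangle=R_1-\tilde m+o(1)$ in $L^2$. Thus

$$Q+\kappa^{-1}(R_1-\tilde m)(S_1'-Q)\tag{9}$$

has risk at most $\kappa-\tilde m-\mathbb E(R_1-\tilde m)^2/\kappa+o(1)$. For $\tilde m$ close to $m_*$, this is below $\kappa-m_*-c_2/(2\kappa)$.

We can estimate $R_1$ from data $\mathbf v$ of any strength $\gamma'>\gamma$, with core variance $\epsilon'$. Take $a^2=\gamma/\gamma'$, $b^2=1-a^2$ and an independent standard Gaussian vector $\mathbf z$. Set

$$\mathbf v_1=a\mathbf v+b\mathbf z,\qquad\mathbf v_2=b\mathbf v-a\mathbf z .$$

Compute $Q$ and $S'$ from $\mathbf v_1$, which has strength $\gamma$. Given $(S,\mathbf v_1,S')$, the vector $\mathbf v_2$ is Gaussian. Its covariance is $I+b^2\epsilon'S+O(\epsilon'^2)$ in operator norm, and its mean has squared norm $O_P(\epsilon'^2d^N)$. With $K=S_1'\otimes I\otimes\cdots\otimes I$, it follows that

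$$\frac{\mathbf v_2^TK\mathbf v_2-\operatorname{tr}K}{b^2\epsilon'd^N\mu^{N-1}}=R_1+o_P(1).$$

Clip this estimate to $[0,B^2]$ and use it in (9). Since $m_*$ is continuous at $\gamma$, claim (b) holds for all $\gamma'$ slightly above $\gamma$. $\square$

The next lemma is the known matrix denoising formula [9, 10, 11]. We include a short proof under our assumptions.

**Lemma 5.** *Let $Y=\sqrt t\,S_1+X$, where $S_1$ has the Haar prior and $X$ is an independent GOE matrix with off-diagonal variance $1/d$. Then $4d^{-2}I(S_1;Y)\to J(t)$.*

*Proof.* By the Gaussian I-MMSE identity, it is enough to show that the posterior mean has risk tending to $\kappa-\Phi(t)$. By asymptotic freeness, the squared distance from $S_1$ to $\operatorname{span}(I,Y,\dots,Y^L)$ tends in probability to $\kappa-\Phi_L(t)$, and a fixed polynomial has this limiting risk. This proves the upper bound.

The posterior mean is the gradient of a convex, conjugation-invariant function of $Y$. It therefore commutes with $Y$, and its eigenvalues, which lie in $[0,B]$, are ordered like those of $Y$.

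Cut the line into $n$ intervals of $\rho_t$-mass $1/n$. The posterior mean is within $B/\sqrt n+o_P(1)$ of a combination of the corresponding spectral projectors, with coefficients in $[0,B]$. Each projector can be approximated by a fixed polynomial in $Y$. So the posterior mean is arbitrarily close to the span above for large $L$, which proves the lower bound. $\square$

**Lemma 6.** *For fixed $\bar\gamma$, with $T$ the corresponding value of $t_*$,*

$$NJ(T)-o(1)\le\int_0^{\bar\gamma}\mathcal M_d\le NJ(\bar\gamma\kappa^{N-1})+o(1).$$

*Proof.* We first note that

$$\mathbb E\sup_K|\mathbf v^TK\mathbf v-\operatorname{tr}K|=O(d^{N/2+1})=o(d^N),\tag{10}$$

where $K$ ranges over Kronecker products of $N$ matrices of operator norm at most one. Indeed, by multilinearity the supremum is at most twice the maximum over a net of size $e^{O(d^2)}$. The Hanson–Wright inequality bounds that maximum, and the bias is $O(\epsilon d^N)$.

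*The integral is a mutual information.* Let $\mathcal I=I(S_1,\dots,S_N;\mathcal D)$, and let $\Sigma'=I+\epsilon S'$ for a posterior sample $S'$. Write $\mathbf v=\Sigma^{1/2}\mathbf z$, so that $\partial_\epsilon\mathbf v=\frac12S\Sigma^{-1}\mathbf v$. The explicit $\epsilon$-derivatives of the log densities have mean zero. Hence, by (10),

$$\partial_\epsilon\mathcal I=\tfrac12\mathbb E\,\mathbf v^T(\Sigma'^{-1}-\Sigma^{-1})S\Sigma^{-1}\mathbf v=\tfrac\epsilon2\big(\mathbb E\operatorname{tr}(S-S')S+o(d^N)\big)=\tfrac\epsilon2d^N(\mathcal M_d+o(1)),$$

uniformly for $\gamma\le\bar\gamma$. Since $\epsilon^2d^N=\gamma d^2$, we get $4d^{-2}\mathcal I=\int_0^{\bar\gamma}\mathcal M_d+o(1)$. Independence of the $S_i$ gives

$$N\,I(S_1;\mathcal D)\le\mathcal I\le N\,I(S_1;\mathcal D\mid S_2,\dots,S_N).$$

*A comparison functional.* For a random symmetric matrix $W$, define

$$\mathcal J(W)=\mathbb E\Big[2\langle S_1,W\rangle-\frac4{d^2}\log\mathbb E_{\tilde S}\exp\Big(\frac d2\operatorname{tr}\tilde SW\Big)\Big],$$

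where $\tilde S$ is an independent draw from the prior of $S_1$. The second term depends only on the spectrum of $W$, and is $2B$-Lipschitz for $\|\cdot\|$. For $W=\sqrt t\,Y$, the functional equals $4d^{-2}I(S_1;Y)$. By Lemma 5, $\mathcal J(W)\to J(t)$ whenever $(S_1,W)$ converges to $(s,ts+\sqrt t\,z)$ in the sense of Theorem 1.

*Lower bound.* The Donsker–Varadhan inequality gives $4d^{-2}I(S_1;\mathcal D)\ge\mathcal J(W_1^H)\to J(t_H)$. We can take $t_H$ arbitrarily close to $T$.

*Upper bound.* The quantities $\det\Sigma$, $\operatorname{tr}S$ and $\operatorname{tr}S^2$ are constant under the prior. Expand $\Sigma^{-1}=I-\epsilon S+\epsilon^2S^2+O(\epsilon^3)$ and use (10). Up to terms free of $S_1$ and a uniform error of mean $o(d^2)$, the log likelihood is $\frac d2\operatorname{tr}S_1W$ with $W=\lambda\operatorname{Gr}_1(S_2,\dots,S_N)$. Hence

$$4d^{-2}I(S_1;\mathcal D\mid S_2,\dots,S_N)=\mathcal J(W)+o(1).$$

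By (3)–(6), $(S_1,W)$ converges as required, with $t=\bar\gamma\kappa^{N-1}$. $\square$

We now apply Theorem 3 to orthonormal factors.

**Corollary 1.** *Let the factors be orthonormal, with $r/d\to\alpha\in(0,1)$.*

*(a) Suppose that $N=3$ and $\alpha\ge1/2$, or that $N\ge3$ and $\alpha\ge1-N^{-2}$. For every $\lambda,\delta>0$, Algorithm 1 with suitable fixed $L,H$ has risk at most $\operatorname{Risk}_d(\lambda)+\delta$ for all large $d$.*

*(b) Suppose that $N\ge3$ and $\alpha\le1/36$. Then case (b) of Theorem 3 holds.*

*Proof.* Put $\beta=1-\alpha$ and $\theta=\sqrt t$. We use Biane's subordination formula [17]. The points $y$ with $\rho_t(y)>0$ correspond bijectively to the $\omega$ in the upper half plane with $\int|\omega-\theta x|^{-2}d\nu(x)=1$, through

$$y=\omega+\int\frac{d\nu(x)}{\omega-\theta x},\qquad\pi\rho_t(y)=\operatorname{Im}\omega .$$

The conditional expectation of $s$ given $y$ is $p=\int x|\omega-\theta x|^{-2}d\nu(x)$.

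Write $q=1-p$, $a=\alpha/p=|\omega-\theta|^2$ and $b=\beta/q=|\omega|^2$. Solving for $\omega$ gives

$$y=\theta q+\frac{b-a}\theta,\qquad4t(\operatorname{Im}\omega)^2=4ab-(t-a-b)^2 .$$

So $p$ has density $w\cdot(a/p+b/q-t)$ on $(0,1)$, where

$$w=\frac1{2\pi t}\sqrt{\big(4ab-(t-a-b)^2\big)_+}.$$

Moreover $\mathbb Ep=\alpha$, $\Phi=\mathbb Ep^2$, and

$$e(t):=\alpha-\Phi(t)=\mathbb E\,pq=\int w\,(a+b-1-tpq)\,dp.\tag{11}$$

*(a)* Direct differentiation on $\{w>0\}$ gives

$$\partial_t\Big[w\Big(\frac ap+\frac bq-t\Big)\Big]=\partial_p\Big[\frac w2\Big(q-p-\frac{b-a}t\Big)\Big].$$

Both brackets are continuous and semialgebraic, so the identity holds weakly on $(0,1)\times(0,\infty)$. Integrate it against $pq$ and use $(p-q)(b-a)=a+b-2$. This shows that $\Phi$ is locally absolutely continuous, with

$$2t\Phi'=\int w\,\big(t(1-4pq)+a+b-2\big)\,dp=e+\int w\,\big(t(1-3pq)-1\big)\,dp .$$

Now use the three elementary facts

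$$t(1-3pq)-1\le(t-1)_+(1-3pq),\qquad w\le\frac{\sqrt{\alpha\beta}}{\pi t\sqrt{pq}},\qquad\int_0^1\frac{1-3pq}{\pi\sqrt{pq}}\,dp=\frac58 .$$

They give

$$2t\Phi'\le e+\tfrac58\sqrt{\alpha\beta}\,(1-1/t)_+ .$$

The best linear predictor gives $e\le\alpha\beta/(1+t\alpha\beta)\le1/(4+t)$.

The function $g$ is strictly increasing if $(N-1)t\Phi'+e<\alpha$ almost everywhere. For $N=3$ the left side is at most

$$\frac2{4+t}+\frac5{16}\Big(1-\frac1t\Big)_+<\frac12 .$$

For $t>1$ this inequality is equivalent to $3t^2-15t+20>0$, which always holds. For general $N$ and $\beta\le N^{-2}$, the left side is at most $\frac{N+1}2\beta+\frac5{16}<1-\beta$. Theorems 1 and 3 now give the claim.

*(b)* The triangle with vertices $0,\theta,\omega$ gives $|\sqrt a-\sqrt b|\le\theta\le\sqrt a+\sqrt b$.

The upper bound on $\theta$ implies $tpq\le2(\alpha q+\beta p)$. Hence $e\le4\alpha/t$ and $\Phi(12)\ge2\alpha/3$.

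Since $pa+qb=1$, we have $\max(a,b)\ge1$. At $t=1/9$ the lower bound on $\theta$ then gives $\sqrt a\ge2/3$. So $p\le9\alpha/4$ and $\Phi(1/9)\le9\alpha^2/4$. Therefore

$$\frac{g(1/9)}{g(12)}\ge\frac1{108}\Big(\frac8{27\alpha}\Big)^{N-1}\ge\frac{(32/3)^2}{108}>1 .\qquad\square$$

## 5 Remaining questions and comments

1. Corollary 1(a) uses no hardness assumption. In case (b), the gap is proved only against polynomials of degree up to $c\log d/\log\log d$. Extending Theorem 2 beyond degree $\log d$ would give stronger evidence of computational hardness.
2. For $N=3$ and $1/36<\alpha<1/2$, Theorem 3 reduces the question to the explicit integral (11). We have not proved that a single critical fraction separates the two cases.
3. The proofs use a Gaussian core and Gaussian noise. The ordinal observations considered in [1] are not covered.
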